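# A complexity trichotomy for Nash equilibria on integer programming games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study integer programming games with nonempty bounded strategy sets and payoffs made of linear and pairwise bilinear terms. The *pattern* of such a game records which pairs of players interact, and in what ratio each bilinear term enters their two payoffs. For every fixed pattern, we prove that computing an exact mixed Nash equilibrium is solvable in polynomial time with an NP oracle, or is complete for $PPAD^{NP}\cap PLS^{NP}$, or is complete for $PPAD^{NP}$. Completeness is under polynomial-time reductions that may use the oracle, and an explicit criterion on the pattern tells which case holds. For purely integer games, we also prove that each pattern either guarantees a pure equilibrium or makes deciding its existence $\Sigma_2^p$-complete.

**Keywords:** Integer programming games; Nash equilibria; Computational complexity.

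## 1 Introduction

In an *integer programming game* (IPG), each of several decision makers solves an integer program whose objective depends on the decisions of the others. Carvalho, Lodi and Pedroso [7] showed that deciding whether an IPG has a pure *Nash equilibrium* (NE) is $\Sigma_2^p$-hard, and that a mixed NE exists when the strategy sets are nonempty and bounded. They left open the complexity of computing one, and suggested a "second level PPAD" for this purpose. Behind their suggestion lies a practical question: which games can be solved with polynomially many calls to an integer programming solver?

We determine the complexity of bounded IPGs with linear and pairwise bilinear payoffs, separately for every fixed pattern of interaction. There are three cases.

- Polynomially many solver calls suffice if each strongly connected group of players forms a weighted potential game or a weighted pairwise zero-sum game.
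- If the only other groups consist of a team facing adversaries who do not interact with each other, the problem is complete for $PPAD^{NP}\cap PLS^{NP}$.
- Every remaining pattern is complete for $PPAD^{NP}$, the second level of PPAD.

For purely integer games, we also classify the existence problem for pure NE. We do not prove that the three classes above are distinct. They coincide if $P=NP$.

Section 1.1 sets the notation and Section 1.2 gives examples. Section 2 discusses earlier work and states the results that we use. Section 3 proves the two classifications, and Section 4 lists open questions.

### 1.1 Definitions and notation

Each player $p\in M=\{1,\dots,m\}$ has a strategy set $X^p\subseteq\mathbb R^{n_p}$, given by rational linear inequalities and integrality constraints on some variables. The input includes bounds on all variables and one point of each $X^p$. The game is *purely integer* if all variables are integer.

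A *link* is a tuple $e=(p,q,\alpha,\beta)$ with $p\ne q$ and $(\alpha,\beta)\in\mathbb Q^2\setminus\{0\}$. We identify it with $(q,p,\beta,\alpha)$. It is *aligned* if $\alpha\beta>0$ and *opposed* if $\alpha\beta<0$. A *pattern* $\Gamma$ is a finite set of links, possibly with several on the same pair of players.

A game with pattern $\Gamma$ has a rational vector $c^p$ for each player and a rational bilinear form $B_e=(x^p)^\top Q_ex^q$ for each link. The payoff $\Pi^p$ is $c^px^p$ plus the contributions of the links: $e$ adds $\alpha B_e$ to $\Pi^p$ and $\beta B_e$ to $\Pi^q$. Two links with coefficients $(1,0)$ and $(0,1)$ allow arbitrary bilinear payoffs on a pair.

**Equilibrium problem - NASH($\Gamma$)**

INSTANCE A game with pattern $\Gamma$.

TASK Find an exact NE, given as a list of strategies with rational probabilities for each player.

Draw an arc from $q$ to $p$ whenever some link $(p,q,\alpha,\beta)$ has $\alpha\neq0$. A *component* is a strongly connected component of this digraph, together with the links inside it. A component is

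- *zero-sum* if there are weights $w_p>0$ with $w_p\alpha+w_q\beta=0$ on all its links;
- *two-team* if there are weights $w_p\ne0$ with $w_p\alpha=w_q\beta$ on all its links.

In a two-team component, the signs of the weights define the teams. Links within a team are aligned, and links across teams are opposed. The component is *one-sided* if some team contains no link, and *potential* if some team is empty. In particular, potential components are one-sided. These properties can be tested by propagating weights along a spanning tree.

The class $FP^{NP}$ consists of the search problems solvable in polynomial time with an NP oracle. The classes $PPAD^{NP}$ and $PLS^{NP}$ are defined like $PPAD$ and $PLS$, by END-OF-LINE and by local optimization, with SAT gates allowed in the circuits. Reductions run in polynomial time and may use the oracle.

A point $z$ of a convex set $Z$ is *$\varepsilon$-stationary* for a vector $V$ if $V\cdot(z'-z)\le\varepsilon$ for all $z'\in Z$. For a maximizer of $f$ we take $V=\nabla f(z)$, and for a minimizer $V=-\nabla f(z)$. Tolerances and Lipschitz constants are written in binary.

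### 1.2 Examples

The following patterns illustrate Theorem 1 below.

| Pattern | Complexity of NASH($\Gamma$) |
|---|---|
| Two players, one link | In $FP^{NP}$ |
| Two players, links $(1,1)$ and $(1,1.01)$ | $PPAD^{NP}$-complete |
| Path of three players: aligned, opposed | $(PPAD^{NP}\cap PLS^{NP})$-complete |
| Path of four players: aligned, opposed, aligned | $PPAD^{NP}$-complete |
| Triangle with links $(1,-1)$, $(1,-1)$, $(1,-1)$ | In $FP^{NP}$ |
| Triangle with links $(1,-1)$, $(1,-1)$, $(1,-2)$ | $PPAD^{NP}$-complete |

Aligned players need not be partners. In Cournot competition with linear prices, as in the lot-sizing game of [7], two firms lose the same bilinear term. The third row then describes a duopoly in which one firm also faces an attacker.

## 2 Literature review

IPGs were introduced by Köppe *et al.* [19]. Algorithms for them, such as those of [8, 11], repeatedly call an integer programming solver. Duguet *et al.* [12] proved that games with linear and bilinear payoffs have a rational pure equilibrium whenever they have a pure equilibrium.

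The closest work concerns explicitly given polymatrix games. Cai and Daskalakis [6] studied zero-sum, coordination and strictly competitive edges, and the zero-sum case is solved by linear programming [5, 6]. Hollender *et al.* [17] proved that two-team games with independent adversaries are complete for $PPAD\cap PLS$. Bernasconi and Castiglioni [3], following Daskalakis *et al.* [10], proved that min-max stationarity over product domains is PPAD-hard. Anagnostides *et al.* [1] proved PPAD-completeness for team zero-sum games.

All these problems are easy with an NP oracle, so their hardness says nothing about the number of solver calls. Moreover, an integer program cannot simply query an oracle, because its owner must be given an incentive to report correct answers. This changes the classification. Mixed equilibria of potential games can be complete for $PPAD\cap PLS$ [2], whereas potential IPGs lie in the lowest of our three classes.

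Total search problems in the polynomial hierarchy were studied by Kleinberg *et al.* [18]. Range avoidance belongs to our middle class [15], and an $FP^{NP}$ algorithm for it would give exponential circuit lower bounds for $E^{NP}$ [20].

We use the following results. Write $P^p=\operatorname{conv}X^p$. Its vertices have polynomial encoding length.

**Fact 1** (Grötschel *et al.* [16]) *With an NP oracle, one can in polynomial time optimize and separate over $P^p$, compute Euclidean projections onto it, and write any rational point of it as a convex combination of at most $n_p+1$ vertices. One can also solve linear programs whose inequalities have polynomial length and can be separated in $FP^{NP}$.*

The projection is exact: it has polynomial length, so it can be recovered from a close approximation.

**Fact 2** *Let $U=[0,1]^2$. Let functions be evaluated by circuits with SAT gates and come with valid bounds on their values and Lipschitz constants.*

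1. *Finding $z$ with $|g(z)-z|\le\varepsilon$, for a Lipschitz self-map $g$ of a box, is in $PPAD^{NP}$ [13]. It is $PPAD^{NP}$-hard on $U$ [9].*
2. *Finding an $\varepsilon$-stationary point for maximizing a function with Lipschitz gradient on $U$ is hard for $PPAD^{NP}\cap PLS^{NP}$ [14].*
3. *$PLS^{NP}$ is closed under polynomial-time Turing reductions [4].*

The cited papers state these results without an oracle. Their reductions use the input circuits only as subroutines, so they apply with SAT gates. The approximate KKT points of [14] are obtained from our stationary points by moving the coordinates that are close to the boundary onto it.

## 3 Computation of Nash equilibria

**Theorem 1** *Let $\Gamma$ be a fixed pattern.*

*(a) If every component is potential or zero-sum, then NASH($\Gamma$) is in $FP^{NP}$.*

*(b) If (a) does not apply and every component is one-sided or zero-sum, then NASH($\Gamma$) is complete for $PPAD^{NP}\cap PLS^{NP}$.*

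*(c) Otherwise, NASH($\Gamma$) is complete for $PPAD^{NP}$.*

*Hardness holds for purely integer games in which the number of variables occurring in bilinear terms is bounded by a constant depending only on $\Gamma$.*

Section 3.1 proves the upper bounds. Section 3.2 constructs a hard problem on smooth functions, and Section 3.3 embeds it in each pattern of cases (b) and (c). Section 3.4 treats pure equilibria.

### 3.1 Upper bounds

Expected payoffs depend only on the means of the mixed strategies, so we work in $P=\prod_pP^p$. A point of $P$ is an *$\varepsilon$-equilibrium* if no player can gain more than $\varepsilon$.

**Lemma 1** *There is $\varepsilon>0$, of length polynomial in that of the game, such that any rational $\varepsilon$-equilibrium can be turned into an exact NE in $FP^{NP}$.*

*Proof.* Decompose each mean into at most $n_p+1$ vertices, and keep those of weight at least $\sqrt\varepsilon$. Each kept vertex is within $\sqrt\varepsilon$ of the best response payoff. For probability weights $\lambda$ on the kept vertices, let $x(\lambda)$ be the profile of means. Minimize $t$ subject to
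$$\Pi^p(v',x^{-p}(\lambda))-\Pi^p(v,x^{-p}(\lambda))\le t$$
for all players $p$, kept vertices $v$ and vertices $v'$ of $P^p$.

Renormalizing the original weights shows that the optimum lies in $[0,C\sqrt\varepsilon]$. Both $C$ and the optimum have length bounded by a polynomial independent of $\varepsilon$. For small enough $\varepsilon$, the optimum is therefore zero. Separation is a best response problem, so Fact 1 yields an optimal $\lambda$, which is a NE. □

*Proof of the upper bounds in Theorem 1.* Let $V(x)=(\nabla_{x^p}\Pi^p(x))_p$. The map $x\mapsto\operatorname{proj}_P(x+V(x))$ is a Lipschitz self-map of a box containing $P$, computable in $FP^{NP}$. The image of an approximate fixed point is approximately stationary for $V$, and so is an approximate equilibrium. Fact 2 and Lemma 1 give membership in $PPAD^{NP}$ for every pattern.

For (a) and (b), solve the components in topological order, absorbing the means already computed into the vectors $c^p$. By Fact 2(3), it suffices to treat one component.

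*Zero-sum components.* As in [5], minimize $\sum_pw_p(t_p-c^px^p)$ subject to $x\in P$ and $t_p\ge\Pi^p(v,x^{-p})$ for all vertices $v$ of $P^p$. The bilinear terms cancel in $\sum_pw_p\Pi^p$. Hence this linear program minimizes the weighted sum of the players' regrets. Its optimum is zero because a NE exists, and Fact 1 applies.

*Potential components.* In any two-team component, put
$$\Phi(x)=\sum_pw_pc^px^p+\sum_{e=(p,q,\alpha,\beta)}w_p\alpha B_e(x).$$
Then $\Phi-w_p\Pi^p$ does not depend on $x^p$. If all weights are positive, a maximizer of $\Phi$ is a NE. Since $\Phi$ is affine in each $x^p$, some maximizer is a tuple of vertices. Binary search with the oracle finds a maximizing pure profile.

*One-sided components.* Choose the signs so that the negative team contains no link. Write $\Phi(x,y)$, where $x$ belongs to the positive team and $y$ to the negative one. Then $\Phi$ is affine in $y$. For $\delta>0$, let
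$$\psi(x)=\min_y\left(\Phi(x,y)+\tfrac\delta2|y|^2\right).$$
The minimizer $y(x)$ is the projection of an affine function of $x$. Thus $\psi$ and $\nabla\psi(x)=\nabla_x\Phi(x,y(x))$ are computable in $FP^{NP}$, and $\nabla\psi$ has a computable Lipschitz constant $L$. The step $x^+=\operatorname{proj}(x+\nabla\psi(x)/L)$ increases $\psi$ by at least $\frac L2|x^+-x|^2$.

Define a local search on a fine grid in a bounding box. A grid point with projection $x$ has value $\psi(x)$, and its neighbor is the rounding of $x^+$. At a local optimum, $|x^+-x|^2$ is at most a computable multiple of the mesh. For small $\delta$ and a still smaller mesh, $x$ is nearly stationary for $\nabla_x\Phi(x,y(x))$, and $y(x)$ nearly minimizes $\Phi(x,\cdot)$. Hence $(x,y(x))$ is an $\varepsilon$-equilibrium, and Lemma 1 gives membership in $PLS^{NP}$. □

### 3.2 A hard problem on smooth functions

All parameters below have polynomial length. Call a function on a box *smooth* if it is continuously differentiable and comes with bounds on its values, its gradient and the Lipschitz constant of its gradient.

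Call $g$ *certifiable* if $g(z)=\max_\tau\hat g(z,\tau)$ at rational points, where $\tau$ ranges over strings of polynomial length, and $\hat g$ is computable in polynomial time and has a known bound. These are the functions that an integer program can maximize. They are closed under sums and under multiplication by nonnegative polynomial-time functions.

Call $f$ *admissible* if it is a difference of two smooth certifiable functions on any box that we need.

**Lemma 2** *(i) Let $\varphi:U\to\mathbb R$ be given as in Fact 2, and let $\eta>0$. One can construct an admissible $S$ with $|S-\varphi|\le\eta$ on $U$. If $\nabla\varphi$ is Lipschitz, one can also ensure $|\nabla S-\nabla\varphi|\le\eta$ on $U$.*

*(ii) If $S_1,\dots,S_k$ are admissible, and $\Psi$ is smooth on every box and computable in polynomial time, then $f(z)=\Psi(z,S_1(z),\dots,S_k(z))$ is admissible.*

*Proof.* (i) For $v\in\{-1,\dots,N+1\}^2$, let $a_v$ be $\varphi((v+(1,1))/(N+2))$ rounded to a multiple of $N^{-2}$. Put
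$$S(z)=\sum_va_v\,\kappa(Nz_1-v_1)\,\kappa(Nz_2-v_2),$$
where $\kappa$ is the quadratic B-spline supported on $[-\frac32,\frac32]$. It is nonnegative, has a Lipschitz derivative and reproduces affine functions. Taylor's formula gives the required approximations for large $N$. At most nine terms are nonzero at any point.

We next use an idea of Krentel [21]. A *certified run* of the circuit computing $a_v$ specifies the answer of each SAT gate, with a satisfying assignment for every positive answer. Read the answers, in order, as a binary number $r$. Malformed certificates are treated as the run with all answers negative. The true run has the largest $r$, because the first error of a certified run must be a false negative.

Let $K\ge1$ bound all $|a_v|$, and truncate the output of each run to $[-K,K]$. Then
$$a_v=\max(3Kr+\text{output})-\max(3Kr),$$
with both maxima taken over certified runs. Substituting this in $S$ gives a difference of two smooth certifiable functions.

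(ii) Write $S_i=S_i^+-S_i^-$. Let $L$ be a Lipschitz constant of $\Psi$ on a box containing the values arising from all certificates. Put $f_2=L\sum_i(S_i^++S_i^-)$ and $f_1=f+f_2$. The expression for $f_1$ is nondecreasing in every $S_i^\pm$. Maximizing it over their certificates therefore gives $f_1$. □

The next lemma is a version of the min-max hardness theorem of [3]. We prove it in full because we need admissible functions in constant dimension. The term $F(x)\cdot(y-x)$ comes from [10]. The idea of combining it with multiples of $|y-x|^2$ of both signs, to transmit a signal in one direction only, comes from [3].

**Lemma 3** *Given an admissible $f$ on $[0,1]^{18}\times[0,1]^{16}$ and $\varepsilon>0$, it is $PPAD^{NP}$-hard to find a point that is $\varepsilon$-stationary for maximizing in the first block and minimizing in the second.*

*Proof.* Let $g:U\to U$ be an instance of Fact 2(1) with tolerance $\varepsilon_0\le1$, and put $\delta=\varepsilon_0^2/2$. By Lemma 2 there is a field $F$ with admissible coordinates such that $|F(z)-(g(z)-z)|\le\delta/2$ on $U$.

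Call $z\in U$ a *solution* if it is $\delta$-stationary for $F(z)$. Testing a solution against $g(z)$ gives $|g(z)-z|\le\varepsilon_0$. On $U$ we have $|F|\le2$. Let $\Lambda\ge1$ bound the norm of the Jacobian $DF$.

For $t\in\mathbb R$ and $x,y\in U$, let $\theta\in[-1,1]$ be congruent to $t$ modulo 2, and put $r=1-\theta^2$ and $u=y-x$. Define
$$G(t,x,y)=r^2\left(F(x)\cdot u+2\Lambda\theta|u|^2\right).$$
This function is smooth, because it vanishes with its gradient at $\theta=\pm1$.

For each of the eight indices $k=(j,\sigma,b)\in\{1,2\}\times\{\pm1\}\times\{0,1\}$, let $s_k(z)=\max(0,\sigma F_j(z))^2$. Set
$$f=\sum_ks_k(z)\,G(\sigma z_j/h+b,\;x_k,\;y_k).$$
The maximizer controls $z\in U$ and the $y_k$, and the minimizer controls the $x_k$. The parameters are
$$\gamma=\frac{\delta^4}{6400\Lambda^2},\qquad h=\frac{\gamma}{225\Lambda^2},\qquad\varepsilon=\frac{\gamma^2}{54^2\Lambda}.$$
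By Lemma 2, $f$ is admissible. We claim that at an $\varepsilon$-stationary point, either $z$ or some $y_k$ is a solution.

*Step 1: a lower bound on $\partial_tG$.* Fix $k$ and drop it from the notation. Put $D=F(x)\cdot u+4\Lambda\theta|u|^2$. Testing $y$ against $x$, and $x$ against $y$, gives
$$sr^2D\ge-\varepsilon,\qquad sr^2\left(D-u^\top DF(x)u\right)\le\varepsilon.$$
Hence $D'=\max(0,|D|-\Lambda|u|^2)$ satisfies $sr^2D'\le\varepsilon$. Also $sD'\le44\Lambda$, so $srD'\le\sqrt{44\Lambda\varepsilon}$. Differentiation gives
$$\partial_tG=r\left(-4\theta D+2\Lambda(1+3\theta^2)|u|^2\right).$$
Since $2+6\theta^2-4|\theta|\ge1$, we obtain
$$s\,\partial_tG\ \ge\ sr|u|^2-27\sqrt{\Lambda\varepsilon}\ =\ sr|u|^2-\gamma/2.\tag{1}$$

*Step 2: an improving move for $z$.* Suppose that neither $z$ nor any $y_k$ is a solution. Then $F_j(z)(z_j'-z_j)>\delta/2$ for some $j$ and some $z_j'\in[0,1]$. Let $\sigma$ be the sign of $F_j(z)$. We have $|F_j(z)|>\delta/2$ and $\sigma(z'_j-z_j)>\delta/4$.

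For one of the two indices $k=(j,\sigma,b)$, we have $|\theta|\le\frac12$ and hence $sr^2\ge\delta^2/8$. For this index, $y$ is $(8\varepsilon/\delta^2)$-stationary for $F(x)+4\Lambda\theta u$. That vector is within $5\Lambda|u|$ of $F(y)$. Since $y$ is not a solution,
$$\delta<8\varepsilon/\delta^2+10\Lambda|u|\le\delta/2+10\Lambda|u|.$$
Thus $|u|\ge\delta/(20\Lambda)$ and $sr|u|^2\ge2\gamma$.

By (1), the two indices $(j,\sigma,b)$ have a total $s\,\partial_tG$ of at least $\gamma$. The indices $(j,-\sigma,b)$ have $s=0$. Finally, $|\nabla s_k|\le4\Lambda$ and $|G|\le7\Lambda$ for every index. Therefore
$$\sigma\,\partial f/\partial z_j\ge\gamma/h-224\Lambda^2\ge1.$$
Moving $z_j$ to $z'_j$ has first-order gain above $\delta/4>\varepsilon$, a contradiction. □

We now separate the variables, so that each side maximizes its own certifiable function.

**Separated saddle problem - SS**

INSTANCE Boxes $Z_1,Z_2$ with integer endpoints and dimension at most 34, smooth certifiable functions $g_1,g_2$, a rational matrix $R$, and $\varepsilon>0$.

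TASK Find $(z_1,z_2)\in Z_1\times Z_2$ that is $\varepsilon$-stationary for maximizing in $z_1$ and minimizing in $z_2$ the function
$$\Phi(z_1,z_2)=g_1(z_1)-g_2(z_2)+z_1^\top Rz_2.$$

**Lemma 4** *SS is $PPAD^{NP}$-hard. Restricted to concave $g_2$, it is hard for $PPAD^{NP}\cap PLS^{NP}$.*

*Proof.* Let $f(\xi,\zeta)=f_1-f_2$ be admissible, where $\xi$ is maximized and $\zeta$ is minimized over unit cubes. Introduce copies $\xi',\zeta'$ with coordinates in $[-1,2]$. Put $z_1=(\xi,\zeta')$, $z_2=(\xi',\zeta)$ and
$$\Phi=f_1(\xi,\zeta')-f_2(\xi',\zeta)+\tfrac L2|\xi-\xi'|^2-\tfrac L2|\zeta-\zeta'|^2.$$
Expanding the squares gives an instance of SS. Let $K$ bound the gradients of $f_1,f_2$ and their Lipschitz constants.

At an $\varepsilon$-stationary point, testing each copy against its original shows that their distance is at most $K/L+\sqrt{\varepsilon/L}$. For large $L$, the copies are thus at distance at least $\frac12$ from the boundary of their boxes. It follows that $|\nabla_{\xi'}\Phi|$ and $|\nabla_{\zeta'}\Phi|$ are at most $2\varepsilon$. Now
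$$\nabla_\xi\Phi+\nabla_{\xi'}\Phi=\nabla_\xi f_1(\xi,\zeta')-\nabla_\xi f_2(\xi',\zeta),$$
and likewise for $\zeta$. So $(\xi,\zeta)$ is stationary for $f$ to any prescribed tolerance, once $L$ is large and $\varepsilon$ is small. The first claim follows from Lemma 3.

For the second, approximate the function in Fact 2(2) by an admissible $f(\xi)$, using Lemma 2. There is no variable $\zeta$, and $g_2=f_2-\frac L2|\xi'|^2$ is concave for $L\ge K$. □

### 3.3 Complexity of computing a NE

An *agent game* with pattern $\Gamma$ has finitely many agents, each owned by a player. An agent chooses a point in a box with integer endpoints, or in a ball of integer radius centered at zero. Its payoff is a smooth, concave, certifiable function of that point, plus bilinear terms along links of $\Gamma$. In particular, agents of the same player do not interact.

The *price* on an agent is the gradient of its bilinear terms with respect to its own variables. A profile is $\varepsilon$-stationary if every agent is $\varepsilon$-stationary for maximizing its payoff.

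**Lemma 5** *Finding an $\varepsilon$-stationary profile of an agent game with pattern $\Gamma$ reduces to NASH($\Gamma$). The IPG is purely integer, and its bilinear terms use one variable for each coordinate of an agent.*

*Proof.* Restrict each agent to the grid of mesh $1/N$, and use the coordinates of $Nz$ as integer variables. Add binary variables for their digits, for a certificate $\tau$, and for the gates of a circuit. The circuit checks that $z$ lies in the domain and evaluates $\hat g(z,\tau)$ to within $1/N$. Linear constraints enforce the gates, and the computed value is linear in the output bits.

A player's strategy set is the product of the sets of her agents, and her payoff is the sum of theirs. A player without agents gets a single strategy.

Consider an agent in a NE, with mean $\bar z$ and with price $y$ computed from the other means. The agent randomizes over best responses. Since $\hat g\le g$ and $g$ is concave, $g(\bar z)+y\cdot\bar z$ is at least the maximum of $g(z)+y\cdot z$ over the grid, minus $2/N$. Hence $\bar z$ is optimal on the whole domain up to $C/N$, for a computable $C$.

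If $\bar z$ were not $\varepsilon$-stationary, a step along an improving segment would gain at least $\min(\varepsilon/2,\ \varepsilon^2/(2Ld^2))$. Here $L$ is a Lipschitz constant of $\nabla g$ and $d$ is the diameter of the domain. This is impossible for large $N$. □

We first treat two-team components. Variables copied between players also appear in the reductions of [1, 17].

**Lemma 6** *Suppose that $\Gamma$ has a two-team component.*

*(i) If the component has an aligned link and an opposed link, then SS with concave $g_2$ reduces to NASH($\Gamma$).*

*(ii) If both teams contain a link, then SS reduces to NASH($\Gamma$).*

*Proof.* Multiply each payoff by $|w_p|$. An aligned link can then add any bilinear form to both payoffs. An opposed link can add any bilinear form to one payoff and subtract it from the other.

*Removing the concavity requirement.* Suppose that an agent $z$ has a smooth certifiable payoff $g$, not necessarily concave, and that its owner has an aligned link. Replace $g$ by $g-\frac L2|z|^2$, which is concave for large $L$. At the other end of the link, create an agent $s$ with the same domain and payoff $-\frac L2|s|^2$. Add $Lz\cdot s$ to both payoffs.

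Testing $s$ against $z$ gives $L|z-s|^2\le\varepsilon$. The gradient for $z$ thus differs from the original one by $L(s-z)$, whose norm is at most $\sqrt{L\varepsilon}$.

(i) By connectivity, some player has both an aligned and an opposed link. Give her $z_1$, give $z_2$ to her opponent, and place $z_1^\top Rz_2$ on the opposed link. Then remove the concavity requirement for $z_1$.

(ii) Take a shortest path between two players of different teams who both have aligned links. By minimality, all its links are opposed, so its length is odd. Give $z_1$ and $z_2$ to its ends, and remove the concavity requirement for both. It remains to carry $z_1^\top Rz_2$ along the path.

To gain two links, replace this term by
$$z_1^\top Rs-t\cdot s+t\cdot z_2,$$
where $s$ is a new minimizing agent and $t$ a new maximizing one. Put $s^*=z_2$ and $t^*=R^\top z_1$. Choose the domains of $s$ and $t$ to contain the unit balls around all possible $s^*$ and $t^*$.

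The payoff gradients for $t$ and $s$ are $s^*-s$ and $t-t^*$. Test each agent against its starred point plus a unit vector in the direction of its gradient. Adding the two inequalities gives $|s-s^*|+|t-t^*|\le2\varepsilon$. So the prices on $z_1$ and $z_2$ are preserved up to $O(\varepsilon)$. Repeat this on the term $t\cdot z_2$ until the path is covered. □

In the remaining components, we show that a single player can be made to face any linear function of her own mean as a price.

Identify $\mathbb R^2$ with $\mathbb C$. A *feedback network at $p$* is a finite set of agents $s_j\in\mathbb C$, attached to an input $x\in\mathbb C$ that is a linear function of variables of $p$. Agent $j$ ranges over a disc and has payoff $-\frac{d_j}2|s_j|^2$, with $d_j>0$, plus link terms. These have the form $\operatorname{Re}(\overline{s'}\mu s)$ with $\mu\in\mathbb Q[i]$. The gradient of such a form is $\mu s$ in $s'$ and $\bar\mu s'$ in $s$.

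The network has *gain* $\omega\in\mathbb Q[i]$ if the following two conditions hold.

- There is a rational linear map $s(x)$ at which the gradients of all its agents vanish and the price on $x$ is $\omega x$.
- There is a constant $C$ such that, for every integer $\rho\ge1$, some radii proportional to $\rho$ have the following property. If $|x|\le\rho$ and $\varepsilon\le1$, then $s(x)$ is feasible and every $\varepsilon$-stationary profile of the network is within $C\sqrt\varepsilon$ of it.

**Lemma 7** *Suppose that a component is neither two-team nor zero-sum. Then some player $p$ has feedback networks with gains $1$, $-1$ and $i$.*

*Proof.* Gains at $p$ are closed under addition, by using networks in parallel. They are closed under conjugation, by conjugating every $\mu$. Scaling the input by $1/n$ divides the gain by $n^2$, so they are also closed under multiplication by positive rationals.

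An agent with price $y$ has best response $ky$, where $0<k\le1/d_j$. Moreover $k=1/d_j$ unless $y/d_j$ lies outside its disc. By strong concavity, an $\varepsilon$-stationary agent is within $\sqrt{\varepsilon/d_j}$ of this response.

*Step 1: rings.* Take a closed directed walk $p=p_0,p_1,\dots,p_\ell=p$. Let its $j$-th link have coefficient $\alpha_j\neq0$ for $p_j$ and $\beta_j$ for $p_{j-1}$. Give a new agent $s_j$ to $p_j$ for $0<j<\ell$, all with $d_j=d$, and put $s_0=s_\ell=x$. Place $\operatorname{Re}(\overline{s_j}\mu_js_{j-1})$ on the $j$-th link. The price on $s_j$ is
$$\alpha_j\mu_js_{j-1}+\beta_{j+1}\bar\mu_{j+1}s_{j+1}.$$
Write these prices as $Ts+vx$, with $T$ tridiagonal. Put
$$\pi_j=\alpha_j\beta_j|\mu_j|^2,\qquad a=\prod_j\alpha_j,\qquad b=\prod_j\beta_j,\qquad\mu=\prod_j\mu_j.$$

Suppose that $I-KT$ is invertible for all diagonal $K$ with entries in $[0,1/d]$. This holds for large $d$. It holds for every $d>0$ if all $\pi_j\le0$, since the recurrence for tridiagonal determinants then gives $\det(I-KT)\ge1$.

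An $\varepsilon$-stationary profile satisfies $s=K(Ts+vx)+O(\sqrt\varepsilon)$ for some such $K$. By compactness the inverses are uniformly bounded, so all prices are $O(\rho)$, independently of the radii. For large radii, we therefore have $K=I/d$. Cramer's rule now shows that the ring has gain
$$\omega=\frac{\pi_1\Delta_{2,\ell-1}+\pi_\ell\Delta_{1,\ell-2}+a\mu+b\bar\mu}{\Delta_{1,\ell-1}}.\tag{2}$$
Here $\Delta_{j,k}$ is the principal minor of $dI-T$ on the indices $j,\dots,k$, and empty minors equal 1. These minors are real, and the denominator is positive.

*Step 2: every player of the component has a nonreal gain.* Suppose that $a=b$ for every closed directed walk through $p$. Every arc lies on such a walk, so all coefficients of all links are nonzero. The product of $\beta_j/\alpha_j$ along a walk from $p$ to $q$ then depends only on $q$. These products are two-team weights, a contradiction.

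Hence some walk has $a\ne b$. For large $d$ and $\mu=i$, its gain (2) is nonreal.

*Step 3: every player of the component has gain $-1$.* Take a network at $p$ with nonreal gain $\omega$. Give $p$ an additional agent $s_0$ with $d_0=1/k$, and feed the network with $x+s_0$. Choose the radii of the network for inputs bounded by $\rho$ plus the radius of $s_0$.

At an $\varepsilon$-stationary profile,
$$s_0=k'\omega(x+s_0)+O(\sqrt\varepsilon)\qquad\text{for some }k'\in[0,k].$$
Since $\omega$ is nonreal, $|1-k'\omega|$ is bounded away from zero. So the price on $s_0$ is $O(\rho)$, independently of its radius. For a large radius we get $k'=k$.

The new network has gain $1/(\omega^{-1}-k)$, whose real part is negative for large $k$. Adding its conjugate and rescaling gives $-1$.

*Step 4: some player has gain $1$.* It suffices to find a gain with positive real part. If the component has an aligned link, a single agent at one end gives gain $\alpha\beta/d>0$ at the other.

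Otherwise all $\pi_j\le0$ in every ring. If $|a|=|b|$ for all closed directed walks through $p$, the argument of Step 2, with $|\beta_j/\alpha_j|$, gives zero-sum weights. So some walk has $|a|\ne|b|$. Choose real $\mu_j$ with $|\mu|=1$ and $\mu(a+b)>0$, and let $d\to0$.

If $\ell$ is odd, the two minors in the numerator of (2) have odd order and tend to zero. The numerator tends to $|a+b|>0$.

If $\ell$ is even, take $|\mu_j|=t$ for even $j$ and $|\mu_j|=1/t$ for odd $j$. The numerator tends to
$$|a+b|-t^{-\ell}\prod_{j\text{ odd}}|\alpha_j\beta_j|-t^{\ell}\prod_{j\text{ even}}|\alpha_j\beta_j|.$$
Here $ab\ge0$, and the supremum over $t>0$ is $(\sqrt{|a|}-\sqrt{|b|})^2>0$.

In both cases, suitable rational parameters give a positive gain.

The player found in Step 4 has all nonzero rational gains and a nonreal one. Cancelling the real part of the latter, rescaling, and conjugating if necessary gives $i$. □

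**Corollary 1** *Under the hypothesis of Lemma 7, let $z\in\mathbb R^n$ be a bounded agent of $p$ and let $E$ be a rational $n\times n$ matrix. One can attach $O(n^2)$ agents so that, whenever they are $\varepsilon$-stationary, the price on $z$ is $Ez+O(\sqrt\varepsilon)$, with a constant of polynomial length.*

*Proof.* Feed a network with $x=u\cdot z+i\,v\cdot z$, where $u,v\in\mathbb Q^n$. Gains $\pm1$, with $v=0$, give the price matrices $\pm uu^\top$. Gain $i$ gives $vu^\top-uv^\top$. Moreover,
$$uv^\top+vu^\top=(u+\tfrac v2)(u+\tfrac v2)^\top-(u-\tfrac v2)(u-\tfrac v2)^\top.$$
Thus three networks produce any rational matrix of rank one, and $E$ is a sum of such matrices. □

*Proof of hardness in Theorem 1.* In case (b), some one-sided component is neither potential nor zero-sum. It has an opposed link, since it is not potential. It has an aligned link, since otherwise the weights $|w_p|$ would make it zero-sum. Apply Lemmas 4 and 6(i).

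In case (c), some component is neither one-sided nor zero-sum. If it is two-team, apply Lemmas 4 and 6(ii). Otherwise, take an instance of SS and the player $p$ of Lemma 7. Give her an agent $z=(z_1,z_2)$ with payoff $g_1(z_1)+g_2(z_2)-\frac L2|z|^2$, which is concave for large $L$. Apply Corollary 1 with
$$E=LI+\begin{pmatrix}0&R\\-R^\top&0\end{pmatrix}.$$
At an $\varepsilon$-stationary profile, the gradient for $z$ is $(\nabla_{z_1}\Phi,-\nabla_{z_2}\Phi)+O(\sqrt\varepsilon)$. So $z$ solves SS when $\varepsilon$ is small, and Lemmas 4 and 5 apply.

In every case, the total dimension of the agents is bounded in terms of $\Gamma$ alone. □

### 3.4 Complexity of the existence of pure NE

The same networks identify exactly the patterns for which the $\Sigma_2^p$-hardness result of [7] persists. Here the number of interacting variables is unrestricted.

**Theorem 2** *Let $\Gamma$ be a fixed pattern. If every component is potential, every game with pattern $\Gamma$ has a pure NE. Otherwise, deciding whether a purely integer game with pattern $\Gamma$ has a pure NE is $\Sigma_2^p$-complete.*

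*Proof.* The first claim follows by maximizing the potentials in topological order. Membership in $\Sigma_2^p$ holds because pure strategies have polynomial length.

For hardness, consider a formula $\exists u\,\forall v\,\phi(u,v)$. In an auxiliary two-player zero-sum game, player 1 chooses $u$. Player 2 either passes and receives 0, or names $(u',v)$ with $\phi(u',v)$ false and receives $1-2\|u-u'\|_1$. Let $t\in\{0,1\}$ indicate that she does not pass, and require $u'=0$ when $t=0$. Her payoff is then
$$t-2\sum_j\left(u_j(t-u'_j)+(1-u_j)u'_j\right),$$
which has the required form.

If $u$ witnesses the formula, then $u$ and passing form a pure NE. If the formula is false, every best response to $u$ names $u'=u$, and player 1 then gains by changing $u$. So a pure NE exists if and only if the formula is true.

After scaling payoffs, this game fits on any opposed link. If $\Gamma$ has none, a component that is not potential is neither two-team nor zero-sum. Give the variables and linear terms of both auxiliary players to the player $p$ of Lemma 7. Use Corollary 1 to produce the prices of the auxiliary game. Discretize the networks as in Lemma 5, on a grid containing their exact responses to all binary inputs, and evaluate their quadratic payoffs exactly.

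A pure NE of the auxiliary game extends to the new game by these exact responses. Conversely, on a fine enough grid, the prices in any pure NE of the new game misstate the gain from each deviation by less than 1. The auxiliary payoffs are integers, so $p$ plays a pure NE of the auxiliary game. □

## 4 Conclusions and further directions

For bounded IPGs with linear and pairwise bilinear payoffs, the pattern determines the worst-case complexity of computing an equilibrium. The second level of PPAD proposed in [7] is the right class for all patterns outside cases (a) and (b) of Theorem 1. A team facing independent adversaries leads to $PPAD^{NP}\cap PLS^{NP}$. Unless that class is contained in $FP^{NP}$, polynomial time with an integer programming solver suffices exactly when every component is potential or zero-sum.

Our reductions use general integer programs and exponentially fine precision. They do not classify the computation of equilibria with constant error in normalized payoffs. They also leave open the case in which the matrices $Q_e$ are fixed along with the pattern, as well as interactions involving three or more players in one term.
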